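\documentclass[11pt,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{ALemma}{Lemma}
\renewcommand{\theALemma}{A.\arabic{ALemma}}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\bf Waiting times in matrix-exponential queues\\[2pt]
with dependencies: an elementary proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract:}
We consider a stable single server queue in which the pairs formed by a service
requirement and the next inter-arrival time are i.i.d.\ with a bivariate
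matrix-exponential distribution. Badila, Boxma and Resing expressed the transform
of the steady-state waiting time as a product over the zeros and poles of a
rational function. We give a short proof of their theorem under the same
assumptions. It uses partial fractions, the uniqueness of Fourier transforms and
two elementary random walk identities. It needs neither the theorems of Rouch\'e
and Liouville nor the Wiener--Hopf factorization theorem. The root count on which
the original proof depends is obtained as a corollary.

\medskip

\noindent\textbf{Keywords:} $G/G/1$ queue, dependence, waiting time,
matrix-exponential distribution, ruin probability.

\section{Introduction}

This paper concerns a single server queue in which the size of a job may be
correlated with the time until the next arrival. Waiting times depend on the input
only through the difference $Y$ between a service time and the following
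inter-arrival time. If the pair is bivariate matrix-exponential, in the sense of
Bladt and Nielsen~\cite{BN}, then $Y$ has a rational transform $\varphi$. Badila,
Boxma and Resing~\cite[Theorem~1]{BBR} showed that, when $\mean Y<0$, the transform
of the steady-state waiting time $W$ is rational too. Its poles are the zeros of
$1-\varphi$ in the open left half-plane, and its zeros are the poles of $1-\varphi$
there.

In the queueing literature, formulas of this kind go back to Smith~\cite{Smith};
see also Cohen~\cite[Ch.~II.5]{Cohen}. The proof in~\cite{BBR} follows the
classical Wiener--Hopf route. Two functions, analytic in opposite half-planes, are
joined into an entire function, which is a polynomial by Liouville's theorem. To
identify the polynomial one counts roots with Rouch\'e's theorem, along a contour
that has to avoid the root at the origin. A different route is due to
Asmussen~\cite{Asmussen}, who showed that ladder heights and $W$ are of phase type
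when the positive part of $Y$ is, and characterized their representations by a
matrix fixed-point equation. Asmussen and Bladt~\cite{AB} developed that approach
for matrix-exponential distributions.

The formula also appears in risk theory and in fluctuation theory. As reported
in~\cite{BBR}, Constantinescu et al.~\cite{CKM} derived its counterpart for ruin
probabilities by operator methods. Lewis and Mordecki~\cite{LM} proved it for
L\'evy processes whose positive jumps have a rational transform. The argument
closest to ours is Fourati's shortened proof of their
result~\cite[Theorem~2.3]{Fourati}. It already dispenses with Rouch\'e's theorem,
because each Wiener--Hopf factor is known to have no zeros in its own open
half-plane. It starts from the Wiener--Hopf factorization theorem, continues one
factor across the imaginary axis, removes a possible singularity at the origin, and
deduces rationality from growth estimates in both half-planes. For the
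identification of the factors of walks on the integers, see Bayer~\cite{Bayer}.

Our \emph{contribution} is a proof of the theorem of~\cite{BBR} which needs no root
count and none of these four steps. (i)~We obtain rationality from the idle time
between two arrivals. This is the overshoot of $-Y$ over the independent level $W$,
so its transform is rational \emph{whatever the law of $W$ may be}. Lindley's
equation then passes rationality on to $W$. (ii)~We read off the zeros and poles
from two identities, one for each half-plane.

The ingredients are classical. The stability of matrix-exponential laws under
overshoots underlies~\cite{Asmussen,AB}, the decomposition at the first ladder epoch
is in Feller~\cite[Ch.~XII]{Feller}, and locating roots through zero-free factors
is the idea used in~\cite{Fourati}. What we add is their combination into a short
self-contained argument. We use rationality of the whole transform of $Y$, as
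does~\cite{BBR}, and do not reprove the one-sided results of~\cite{LM,Fourati}. The
workload, delayed ruin and ordering results of~\cite{BBR} do not rest on the product
formula and are not treated here.

Section~\ref{S2} describes the model, proves the theorem, and derives the root count
and the idle period transform. Section~\ref{S3} passes to the dual risk model and
works out an example. The Appendix contains two routine computations with rational
functions.

\section{Model description and analysis of the waiting time}\label{S2}

Customer $i$ brings an amount of work $B_i$, and customer $i+1$ arrives $A_i$ time
units later. The server has speed $c>0$. The pairs $(A_i,B_i)$ are i.i.d.\ copies of
a non-negative vector $(A,B)$, whose components may be dependent. Put
\[
Y_i:=c^{-1}B_i-A_i,\qquad S_0:=0,\qquad S_n:=Y_1+\dots+Y_n,
\]
and let $Y:=c^{-1}B-A$ be independent of the $Y_i$. Throughout we assume the
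stability condition $\mean Y<0$, and we write $x^+:=\max(x,0)$.

In an initially empty system the waiting times satisfy $W_1=0$ and
$W_{n+1}=(W_n+Y_n)^+$. As in Lindley~\cite{Lindley}, iterating and then reversing the
order of the steps gives
$W_{n+1}=\max_{0\le k\le n}(S_n-S_k)\deq\max_{0\le k\le n}S_k$. The steady-state
waiting time can therefore be realized as
\[
W:=\sup_{n\ge0}S_n,
\]
which is finite a.s.\ by the law of large numbers. Splitting off the first step gives
\begin{equation}\label{lindley}
W\deq(W+Y)^+ .
\end{equation}

\medskip
\noindent\textbf{The dependence structure.} We work with the class introduced
in~\cite{BN}.

\begin{Definition}\label{def}
The vector $(A,B)$ is \emph{bivariate matrix-exponential} if
$\mean e^{-s_1A-s_2B}$, for $\re s_1,\re s_2\ge0$, is a quotient of two polynomials in
$(s_1,s_2)$.
\end{Definition}

Substituting $(s_1,s_2)=(-s,s/c)$ yields a rational function $\varphi$ with
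\[
\varphi(s)=\mean e^{-sY},\qquad \re s=0;
\]
Lemma~\ref{A1} checks that the substitution is legitimate. Off the imaginary axis,
$\varphi$ always means this rational function. Note that $\varphi\not\equiv1$, because
$\mean Y<0$.

We need one lemma, a version of the memoryless property. It holds because a rational
transform corresponds to a density built from the functions $y^ke^{-ay}$, and
averaging shifts of such a density produces another one.

\begin{Lemma}\label{overshoot}
Let $Z$ be a real random variable such that $\mean e^{-sZ}$ agrees with a rational
function at all but finitely many points of the imaginary axis. Let $X\ge0$ be
independent of $Z$. Then $\mean e^{-s(Z-X)^+}$ agrees on the whole half-plane
$\re s\ge0$ with a rational function that has no poles there.
\end{Lemma}

The computation is written out in the Appendix. We can now prove the main result.

\begin{Theorem}[{\cite[Theorem~1]{BBR}}]\label{main}
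Let $(A,B)$ be bivariate matrix-exponential, with $\mean Y<0$. Let $s_k^-$ be the
zeros and $\tilde s_j^-$ the poles of $1-\varphi$ in $\re s<0$, repeated according to
multiplicity. Then
\begin{equation}\label{product}
\mean e^{-sW}=\frac{\prod_j\bigl(1-s/\tilde s_j^-\bigr)}{\prod_k\bigl(1-s/s_k^-\bigr)},
\qquad \re s\ge0 .
\end{equation}
\end{Theorem}

\begin{proof}
Let $J:=(-Y-W)^+$ be the idle time between two arrivals. Write
$w(s):=\mean e^{-sW}$ for $\re s\ge0$ and $v(s):=\mean e^{sJ}$ for $\re s\le0$. Every
real $x$ satisfies $e^{-sx^+}-e^{-sx}=1-e^{s(-x)^+}$. Taking expectations at $x=W+Y$
and using \eqref{lindley}, we find for $\re s=0$ that
\begin{equation}\label{left}
w(s)\bigl(1-\varphi(s)\bigr)=1-v(s).
\end{equation}

\emph{Rationality.} Lemma~\ref{overshoot} with $(Z,X)=(-Y,W)$ shows that $v$ is
rational. By \eqref{left}, $w$ agrees with the rational function $(1-v)/(1-\varphi)$
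at all but finitely many points of the imaginary axis. Lemma~\ref{overshoot} with
$(Z,X)=(W,0)$ now shows that $w$ is rational on $\re s\ge0$, without poles there. From
here on we regard $w$ and $v$ as rational functions on $\mathbb C$. Since \eqref{left}
holds at infinitely many points, it is an identity between rational functions.

\emph{The half-plane $\re s<0$.} Neither factor on the left of \eqref{left} vanishes
identically, so $\prob(J>0)>0$. Hence $|v(s)|\le\mean e^{(\re s)J}<1$ for $\re s<0$,
and the product $w\cdot(1-\varphi)$ has no zero and no pole in this half-plane. Thus
the zeros of $w$ there are exactly the $\tilde s_j^-$, and its poles are exactly the
$s_k^-$, with multiplicities.

\emph{The half-plane $\re s\ge0$.} Let $\tau:=\inf\{n:S_n>0\}$,
$q:=\prob(\tau=\infty)$ and $h(s):=\mean[e^{-sS_\tau};\,\tau<\infty]$. If
$\tau=\infty$, then $W=0$. If $\tau=n$, then $W=S_n+\sup_{k\ge0}(S_{n+k}-S_n)$, and
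this supremum is a copy of $W$ independent of $Y_1,\dots,Y_n$. Summing over $n$ gives
$w=q+hw$, that is,
\begin{equation}\label{right}
w(s)\bigl(1-h(s)\bigr)=q,\qquad \re s\ge0 .
\end{equation}
At $s=1$ both factors are positive, so $q>0$. Hence $w$ has no zeros in $\re s\ge0$.

The two sides of \eqref{product} are therefore rational functions with the same zeros
and poles in $\mathbb C$. Their ratio is constant, and it equals $1$ at $s=0$.
\end{proof}

The proof did not require us to know how many roots lie in either half-plane, or
whether any lie on the imaginary axis. The count, which is established with
Rouch\'e's theorem in~\cite[Lemma~A.1]{BBR}, now follows by letting $s\to\infty$.

\begin{Corollary}\label{count}
Under the assumptions of Theorem~\ref{main}, the function $1-\varphi$ has as many
zeros as poles in $\re s<0$, and likewise in $\re s\ge0$. Moreover,
\[
\prob(W=0)=\prod_k s_k^-\Big/\prod_j\tilde s_j^- .
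\]
\end{Corollary}

\begin{proof}
As $s\to+\infty$, the left-hand side of \eqref{product} tends to $\prob(W=0)=q>0$. So
the two products have equally many factors, and $q$ has the stated value. By
\eqref{atom} in the Appendix, $1-\varphi(\infty)=\prob(Y\ne0)>0$. The numerator and
denominator of $1-\varphi$ thus have the same degree, and the count in $\re s\ge0$
follows by subtraction.
\end{proof}

The remaining zeros and poles describe the idle period $I$. Following~\cite{BBR}, we
give $I$ the law of $-(W+Y)$ conditional on $W+Y\le0$.

\begin{Corollary}\label{idle}
Under the assumptions of Theorem~\ref{main}, let $s_k^+$ be the zeros and
$\tilde s_j^+$ the poles of $1-\varphi$ in $\re s\ge0$, with multiplicities. Then
\[
\mean e^{sI}=1-\prob(Y\neq0)\,\frac{\prod_k(s-s_k^+)}{\prod_j(s-\tilde s_j^+)},
\qquad \re s\le0 .
\]
\end{Corollary}

\begin{proof}
By \eqref{lindley}, $\prob(W+Y\le0)=q$. Hence \eqref{left} gives
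$1-\mean e^{sI}=(1-\varphi(s))\,w(s)/q$. By Corollary~\ref{count} and its proof,
\[
\frac{w(s)}{q}=\frac{\prod_j(s-\tilde s_j^-)}{\prod_k(s-s_k^-)},\qquad
1-\varphi(s)=\prob(Y\ne0)\,
\frac{\prod_k(s-s_k^-)\prod_k(s-s_k^+)}{\prod_j(s-\tilde s_j^-)\prod_j(s-\tilde s_j^+)} .
\]
Multiplying the two expressions proves the claim.
\end{proof}

\begin{remark}
Corollary~1 of~\cite{BBR} is stated without the factor $\prob(Y\ne0)$. The factor is
needed when $Y$ has an atom at zero, which Definition~\ref{def} allows, because
$\prob(I=0)=\prob(Y=0)$.
\end{remark}

\section{The dual insurance risk model and an example}\label{S3}

Suppose that an insurer starts with capital $u\ge0$ and collects premium at rate $c$,
and that a claim of size $B_i$ arrives at the end of an interval of length $A_i$. Just
after the $n$th claim the capital is $u-cS_n$. The ruin probability is therefore
$\Psi_0(u)=\prob(cW>u)$. Under the assumptions of Theorem~\ref{main} we
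recover~\cite[Corollary~2]{BBR}:
\[
\int_0^\infty e^{-su}\Psi_0(u)\,{\rm d}u
=\frac1s\left[1-\frac{\prod_j(1-cs/\tilde s_j^-)}{\prod_k(1-cs/s_k^-)}\right],
\qquad \re s>0 .
\]

\medskip
\noindent\textbf{Example.} We take $c=1$ and the bivariate exponential distribution of
Kibble and Moran (cf.~\cite[Section~5]{BBR}). Let $\prob(M=n)=p(1-p)^{n-1}$ for
$n\ge1$, where $0<p\le1$. Given $M$, let $A$ and $B$ be independent Erlang variables
with $M$ phases and rates $\lambda$ and $\mu$, respectively. Stability means
$d:=\mu-\lambda>0$. Conditioning on $M$ gives
\[
1-\varphi(s)=\frac{s(s+d)}{s^2+ds-p\lambda\mu}.
\]
In $\re s<0$ there is one zero, $-d$, and one pole, $-b$, where
$b:=\frac12\bigl(d+\sqrt{d^2+4p\lambda\mu}\,\bigr)$. Hence
\[
\mean e^{-sW}=\frac{1+s/b}{1+s/d},\qquad
\Psi_0(u)=\Bigl(1-\frac db\Bigr)e^{-du}.
\]
For $p=1$ we have $b=\mu$, and these are the familiar $M/M/1$ formulas.

\section*{Appendix}

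\begin{proof}[\textbf{Proof of Lemma~\ref{overshoot}}]
Call the rational function $R$. Since $|\mean e^{-sZ}|\le1$ on the imaginary axis, $R$
has no pole on that axis or at infinity, and by continuity $R(s)=\mean e^{-sZ}$ on the
whole axis. By partial fractions, $R$ is a finite linear combination of the functions
\[
1,\qquad \frac{k!}{(a+s)^{k+1}},\qquad \frac{k!}{(a-s)^{k+1}}
\qquad(\re a>0,\ k=0,1,\dots).
\]
For $\re s=0$ these are the transforms $\int e^{-sy}\,m({\rm d}y)$ of the finite complex
measures
\[
\delta_0({\rm d}y),\qquad y^ke^{-ay}1_{\{y>0\}}\,{\rm d}y,\qquad
|y|^ke^{-a|y|}1_{\{y<0\}}\,{\rm d}y .
\]
By uniqueness of Fourier transforms, the law of $Z$ is the same linear combination of
these measures. In particular,
\begin{equation}\label{atom}
R(\infty)=\prob(Z=0),
\end{equation}
and on $(0,\infty)$ the law of $Z$ has a density $f$ in the linear span $\mathcal E$ of
the functions $y^ke^{-ay}$, $\re a>0$.

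As $X\ge0$ is independent of $Z$, the law of $Z-X$ has density $y\mapsto\mean f(y+X)$ on
$(0,\infty)$. This density belongs to $\mathcal E$ as well, because
\[
\mean\bigl[(y+X)^ke^{-a(y+X)}\bigr]
=\sum_{i=0}^k\binom ki\,\mean\bigl[X^{k-i}e^{-aX}\bigr]\,y^ie^{-ay},
\]
where each $X^{k-i}e^{-aX}$ is bounded. For $\re s\ge0$, the transform
$\mean e^{-s(Z-X)^+}$ is therefore the constant $\prob(Z\le X)$ plus a finite linear
combination of terms $(a+s)^{-i-1}$ with $\re a>0$.
\end{proof}

The last lemma is used without proof in~\cite{BBR}. We include it for completeness.

\begin{ALemma}\label{A1}
If $(A,B)$ is bivariate matrix-exponential, then $\mean e^{-sY}$ agrees with a rational
function on the imaginary axis.
\end{ALemma}

\begin{proof}
Write the joint transform as $F/G$ with $F$ and $G$ coprime. By continuity,
$G(s_1,s_2)\,\mean e^{-s_1A-s_2B}=F(s_1,s_2)$ whenever $\re s_1,\re s_2\ge0$. Hence
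\[
G(-s,s/c)\,\mean e^{-sY}=F(-s,s/c),\qquad \re s=0 .
\]
If $G(-s,s/c)$ were the zero polynomial, then so would be $F(-s,s/c)$, and $s_1+cs_2$
would divide both $F$ and $G$. So we may divide by $G(-s,s/c)$, and the resulting
equality extends to its finitely many zeros on the axis by continuity.
\end{proof}

\end{document}
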